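# A counting proof of the derandomization promise for Pauli observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Kueng and Preskill proved that their greedy choice of Pauli measurements achieves a confidence bound no larger than the average over random measurements. We prove this theorem, for the same algorithm and at full strength, by a four-sentence count. Each step splits the remaining measurement schedules into three equal piles and keeps a lightest one. The count needs no identity between conditional expectations and no formula for them. It streamlines the method of conditional expectations and rests on the same principle. It also yields a further guarantee: for $L$ observables of weight at most $w$, the algorithm reaches accuracy $\varepsilon$ with order $L(w+\log L)/\varepsilon^2$ measurements. An example shows that the term $Lw/\varepsilon^2$ is necessary for this algorithm.

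## I. Introduction

Near-term quantum computers spend much of their running time on readout. A variational algorithm prepares an $n$-qubit state $\rho$ again and again in order to learn the expectation values of $L$ Pauli observables. In the simplest setting, each qubit of each copy is measured in the $X$, $Y$ or $Z$ basis. The aim is to choose these bases so that few copies are needed.

Random choices work well when the observables have small weight $w$. In that case, order $3^w\log(L)/\varepsilon^2$ copies give accuracy $\varepsilon$ [1, 2]. Huang, Kueng and Preskill [3] replaced the random choices by greedy ones. Their main theorem, the *derandomization promise* [3, Theorem 2], says that this never worsens a natural bound on the failure probability. Their procedure has since been compared with other greedy schemes [4] and extended to shallow circuits and block measurements [5, 6].

The proof in Ref. [3] uses the method of conditional expectations [7–9], and it is the simplest earlier proof that we know of. It writes the current conditional expectation as the average of three new ones, bounds the smallest by that average, and iterates. An appendix derives a formula for these expectations by treating past, present and future measurements separately.

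In this paper, we work with sums instead of averages. The promise then follows from the pigeonhole principle, and the law of total expectation is not needed. The formula required to run the algorithm becomes a single use of the distributive law. Bounding one survivor by a total weight that shrinks geometrically is a familiar device, used for instance in the weighted majority algorithm [10].

The simplification is modest. The original proof is already short, and ours is the method of conditional expectations with the denominators cleared. Both use the fact that the least of three numbers is at most a third of their sum. We have not found a proof based on a different principle. To our knowledge, the bound for high-weight observables and its matching lower bound are new.

Sec. II introduces the confidence bound, and Sec. III writes its average as a sum. Sec. IV proves the promise. Sec. V treats high-weight observables, and Sec. VI concludes. The appendices contain examples and the proofs of two statements that the promise does not depend on.

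## II. Statistical background

Fix Pauli strings $\mathbf o_1,\dots,\mathbf o_L\in\{I,X,Y,Z\}^n$, and let $O_1,\dots,O_L$ be the corresponding operators. The *support* of $\mathbf o_\ell$ is the set of qubits $k$ with $\mathbf o_\ell[k]\ne I$. Its size is the *weight* $w_\ell$, and we put $w=\max_\ell w_\ell$.

A measurement $\mathbf p\in\{X,Y,Z\}^n$ *hits* $\mathbf o_\ell$, written $\mathbf o_\ell\vartriangleright\mathbf p$, if the two strings agree on the support of $\mathbf o_\ell$. A *schedule* is an $n\times M$ array $\mathbf P=[\mathbf p_1,\dots,\mathbf p_M]$ whose columns are measurements, one for each copy of $\rho$. Let $h_\ell(\mathbf P)$ be the number of columns that hit $\mathbf o_\ell$.

Each hit gives a sign, namely the product of the outcomes on the support of $\mathbf o_\ell$. The estimate $\hat\omega_\ell$ is the mean of these signs, or $0$ if there are none. For $\varepsilon\in(0,1)$, put $\nu=1-e^{-\varepsilon^2/2}$. The *confidence bound* of Ref. [3] is

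$$
\mathrm{Conf}(\mathbf P)=\sum_{\ell=1}^L e^{-\varepsilon^2h_\ell(\mathbf P)/2}
=\sum_{\ell=1}^L\prod_{m=1}^M\bigl(1-\nu\,\mathbf 1\{\mathbf o_\ell\vartriangleright\mathbf p_m\}\bigr).\tag{1}
$$

**Lemma 1** (Confidence bound [3]). *Let $\delta\in(0,1)$. If $\mathrm{Conf}(\mathbf P)\le\delta/2$, then with probability at least $1-\delta$ we have $|\hat\omega_\ell-\operatorname{tr}(O_\ell\rho)|\le\varepsilon$ for all $\ell$.*

Appendix B 1 recalls the standard proof. The lemma explains why a small value of (1) is desirable. It is not used in proving the promise.

## III. Randomized Pauli measurements

The randomized protocol draws a schedule uniformly from the set $\Omega$ of all $3^{nM}$ schedules. Define the *mass* of a set $S\subseteq\Omega$ by

$$
\mu(S)=\sum_{\mathbf P\in S}\mathrm{Conf}(\mathbf P).
$$

Then, by definition,

$$
\mathbb E[\mathrm{Conf}(\mathbf P)]=\frac{\mu(\Omega)}{3^{nM}},
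\qquad
\mathbb E[\mathrm{Conf}(\mathbf P)\mid \mathbf P\in S]=\frac{\mu(S)}{|S|}\quad(S\neq\emptyset).\tag{2}
$$

## IV. Derandomized Pauli measurements

The procedure of Huang, Kueng and Preskill fills an empty array one cell at a time.

> **Algorithm 1** (Derandomization [3]).
> For $m=1,\dots,M$ and, within each column, for $k=1,\dots,n$:
>
> 1. For each $W\in\{X,Y,Z\}$, let $f(W)$ be the expectation of $\mathrm{Conf}(\mathbf P)$ given the labels fixed so far and $\mathbf P[k,m]=W$.
> 2. Fix $\mathbf P^\sharp[k,m]$ to be any minimizer of $f$.
>
> Return $\mathbf P^\sharp$.

The next paragraph is the whole proof of the promise.

**The count.** Call a schedule a *candidate* if it agrees with all labels fixed so far. The label in the next cell splits the candidates into three piles of equal size, and $f(W)$ is the mass of pile $W$ divided by this common size. The algorithm therefore keeps a lightest pile, which carries at most a third of the candidates' mass. After $nM$ steps the only candidate is $\mathbf P^\sharp$, so

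$$
\mathrm{Conf}(\mathbf P^\sharp)=\mu(\{\mathbf P^\sharp\})\le 3^{-nM}\mu(\Omega)=\mathbb E[\mathrm{Conf}(\mathbf P)].\qquad\blacksquare
$$

This establishes the main theorem of Ref. [3].

**Theorem 1** (Derandomization promise). *For every list of Pauli observables, every budget $M$, every accuracy $\varepsilon$ and every way of breaking ties, the output of Algorithm 1 satisfies*

$$
\mathrm{Conf}(\mathbf P^\sharp)\le\mathbb E[\mathrm{Conf}(\mathbf P)].
$$

The piles are exponentially large, so running the algorithm requires a quick way to weigh them. Each pile is a product $S=S_1\times\dots\times S_M$, where $S_m$ is the set of completions of column $m$. Summing (1) over $S$ with the distributive law gives

$$
\frac{\mu(S)}{|S|}=\sum_{\ell=1}^L\prod_{m=1}^M(1-\nu s_{\ell m}),\tag{3}
$$

where $s_{\ell m}$ is the fraction of $S_m$ that hits $\mathbf o_\ell$. This fraction is $0$ if a fixed label of column $m$ disagrees with $\mathbf o_\ell$ on its support. Otherwise it is $3^{-j}$, where $j$ is the number of empty cells of column $m$ in that support.

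Suppose that column $m$ is being filled, and let $t_\ell$ be the number of earlier columns that hit $\mathbf o_\ell$. Collecting the factors from the other columns turns (3) into

$$
\frac{\mu(S)}{|S|}=\sum_{\ell=1}^L a_\ell\,(1-\nu s_{\ell m}),
\qquad
a_\ell=(1-\nu)^{t_\ell}\,(1-\nu3^{-w_\ell})^{M-m}.\tag{4}
$$

This is the score in Eq. (6) of Ref. [3]. Theorem 1 thus applies equally if the algorithm is specified by that formula.

Writing $W$ in cell $(k,m)$ leaves $s_{\ell m}$ unchanged if $\mathbf o_\ell[k]=I$, triples it if $\mathbf o_\ell[k]=W$, and makes it zero otherwise. Hence

$$
f(W)=c-3\nu V(W),\qquad V(W)=\sum_{\ell:\ \mathbf o_\ell[k]=W}a_\ell\,s_{\ell m},\tag{5}
$$

where $c$ does not depend on $W$ and $s_{\ell m}$ is taken before the assignment. So Algorithm 1 is a weighted vote among the observables, and it takes $O(nML)$ arithmetic operations. The vote is a three-letter analogue of Johnson's weight-doubling rule for satisfiability [11]. Related greedy rules are used to construct covering arrays [12].

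The logarithmic budget of Ref. [3] also follows. Apply (3) to $S=\Omega$ and use $\nu\ge\varepsilon^2/4$ to get

$$
\mathrm{Conf}(\mathbf P^\sharp)\le\sum_{\ell=1}^L(1-\nu3^{-w_\ell})^M\le L\exp\!\Bigl(-\frac{\varepsilon^2M}{4\cdot3^w}\Bigr).
$$

By Lemma 1, all estimates are $\varepsilon$-accurate with probability at least $1-\delta$ once

$$
M\ge 4\cdot3^w\log(2L/\delta)/\varepsilon^2.\tag{6}
$$

## V. High-weight Pauli observables

The budget (6) grows exponentially with the weight. Ref. [3] shows through an example and numerical experiments that derandomization can do far better. Applying the count to one column at a time gives a general statement of this kind.

**Theorem 2** (High-weight guarantee). *The output of Algorithm 1 satisfies*

$$
\mathrm{Conf}(\mathbf P^\sharp)\le 3^wL\exp\!\Bigl(-\frac{\varepsilon^2}{2}\Bigl(\frac ML-1\Bigr)\Bigr).
$$

*In particular, all estimates are $\varepsilon$-accurate with probability at least $1-\delta$ once*

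$$
M\ge L+\frac{2L}{\varepsilon^2}\bigl(w\log3+\log(2L/\delta)\bigr).\tag{7}
$$

The proof is in Appendix B 2. The unmodified algorithm therefore succeeds with the smaller of the budgets (6) and (7). In particular, polynomially many observables never require more than polynomially many measurements.

For comparison, measuring each observable separately meets the condition of Lemma 1 with $L\lceil2\log(2L/\delta)/\varepsilon^2\rceil$ copies. Appendix A 2 shows that Algorithm 1 can really incur the additional cost of order $Lw/\varepsilon^2$.

## VI. Conclusion and outlook

The derandomization promise holds because each step divides the number of candidates by three and their mass by at least three. The form of the confidence bound matters only for computing the steps and for deriving explicit budgets. The count is also valid when the cells are visited in any other order, including an adaptive one. It would be interesting to know whether a good order can remove the term $Lw/\varepsilon^2$ from (7).

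## Appendix A: Illustrative examples

### 1. Equality in the promise

Take $M=1$ and all $3^n$ strings of full weight. Every measurement hits exactly one of them, so $\mathrm{Conf}$ is constant on $\Omega$. Theorem 1 then holds with equality.

### 2. A global observable that is always outvoted

This example is a quantitative variant of the non-example in Ref. [3, Appendix A 3]. Let $0\le r\le n-1$ and $K=3^r$. Take the $K$ strings $[X,\mathbf u,I,\dots,I]$ with $\mathbf u\in\{X,Y,Z\}^r$, together with $[Z,\dots,Z]$. Thus $L=K+1$ and $w=n$.

Consider the vote (5) in the first cell of column $m$. We have $V(Y)=0$ and $V(Z)\le3^{-n}$, while

$$
V(X)=\frac1{3K}\Bigl(1-\frac{\nu}{3K}\Bigr)^{M-m}\sum_{\mathbf u}(1-\nu)^{t_{\mathbf u}}.
$$

A column hits at most one of the first $K$ strings, so $\sum_{\mathbf u}t_{\mathbf u}\le m-1$. By the inequality of arithmetic and geometric means, the sum in $V(X)$ is at least $K(1-\nu)^{(m-1)/K}$. Bernoulli's inequality gives $1-\nu/(3K)\ge1-\nu/K\ge(1-\nu)^{1/K}$. Therefore

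$$
V(X)\ge\tfrac13(1-\nu)^{(M-1)/K}=\tfrac13\exp\!\Bigl(-\frac{\varepsilon^2(M-1)}{2K}\Bigr).
$$

This exceeds $3^{-n}$ whenever

$$
M\le\frac{2(L-1)(w-1)\log3}{\varepsilon^2}.\tag{8}
$$

For such budgets, every column begins with $X$. The string $[Z,\dots,Z]$ is never hit, and $\mathrm{Conf}(\mathbf P^\sharp)>1$.

The ratio of the right-hand sides of (7) and (8) tends to $1$ when $L\to\infty$ and $w/\log(L/\delta)\to\infty$. In this regime, (7) is sharp for Algorithm 1, including its leading constant.

## Appendix B: Additional details and proofs

### 1. Proof of Lemma 1

We follow Ref. [3]. Suppose that $\mathbf p_m$ hits $\mathbf o_\ell$. The single-qubit operators measured on the support of $\mathbf o_\ell$ commute, and their product is $O_\ell$. The product of their outcomes is therefore a sign with mean $\operatorname{tr}(O_\ell\rho)$. Signs from different copies are independent.

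Hoeffding's inequality [13] states that the mean of $h$ independent variables in $[-1,1]$ differs from its expectation by $\varepsilon$ or more with probability at most $2e^{-\varepsilon^2h/2}$. So $\hat\omega_\ell$ fails with probability at most $2e^{-\varepsilon^2h_\ell(\mathbf P)/2}$, a bound that is trivially true when $h_\ell(\mathbf P)=0$. Summing over $\ell$ bounds the total failure probability by $2\,\mathrm{Conf}(\mathbf P)\le\delta$. $\blacksquare$

### 2. Proof of Theorem 2

Put $C=\mathrm{Conf}(\mathbf P^\sharp)$. By the count in Sec. IV, the ratio $\mu(S)/|S|$ for the set $S$ of candidates never increases, and its final value is $C$.

Fix a column $m$. Before it is filled, $s_{\ell m}=3^{-w_\ell}$. Afterwards, $s_{\ell m}=\mathbf 1\{\mathbf o_\ell\vartriangleright\mathbf p^\sharp_m\}$. By (4),

$$
C\le\sum_\ell a_\ell-\nu\sum_{\ell:\ \mathbf o_\ell\vartriangleright\mathbf p^\sharp_m}a_\ell
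\le\sum_\ell a_\ell-\nu\sum_\ell3^{-w_\ell}a_\ell.
$$

The first inequality gives $\sum_\ell a_\ell\ge C$. The second then gives

$$
\sum_{\ell:\ \mathbf o_\ell\vartriangleright\mathbf p^\sharp_m}a_\ell\ \ge\ 3^{-w}\sum_\ell a_\ell\ \ge\ 3^{-w}C.\tag{9}
$$

Let $T=\lceil M/L\rceil-1$. For each observable, cross out the first $T$ columns that hit it, or all such columns if there are fewer. At most $LT<M$ columns are crossed out, so some column $m$ remains.

Every observable hit by this column has $t_\ell\ge T$, and hence $a_\ell\le(1-\nu)^T$. Inserting this in (9) yields $C\le3^wL(1-\nu)^T$. The stated bound follows from $T\ge M/L-1$ and $1-\nu=e^{-\varepsilon^2/2}$. Under (7) the bound is at most $\delta/2$, so Lemma 1 applies. $\blacksquare$
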